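\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newenvironment{pf}{\medskip\noindent{\bf Proof.}}{\hfill$\square$\medskip}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\up}[1]{\overline{#1}}
\newcommand{\lo}[1]{\underline{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\AR}[2]{\left[\begin{array}{#1}#2\end{array}\right]}
\newcommand{\s}{\sigma}
\newcommand{\e}{\epsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\pdet}{pdet}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{A Necessary and Sufficient Condition in the\\
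Minimax Theorem associated with the KYP Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
We consider a stable linear time invariant system, in discrete or continuous
time, with a convex-concave quadratic cost. When the two diagonal blocks of the
Popov function are definite at some frequency, a frequency domain inequality is
shown to be necessary and sufficient for the minimax identity to hold at all
initial states. The rank of the gap between the upper and lower values is found
by counting the boundary zeros of three determinants. Without the definiteness
assumption, the same inequality holds if and only if the two values agree
wherever one of them is finite.
\end{abstract}

\subsubsection*{Notation and Terminology}
We write $\TT$ for the unit circle, $j\RR$ for the imaginary axis,
$\RR^{n,m}$ and $\CC^{n,m}$ for the spaces of $n$-by-$m$ matrices, and $M'$ for
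the Hermitian conjugate of a matrix or a scalar $M$. A square matrix is
{\sl Schur} when its eigenvalues satisfy $|z|<1$, and {\sl Hurwitz} when they
satisfy $\re s<0$. The space of square summable $m$-vector sequences indexed by
$t=0,1,\dots$ is $\ell^2_m$.

Let $X$ be a rational matrix which is bounded and Hermitian on $\TT$, and has
rank $r$ at all but finitely many points. Then $\pdet X$ denotes the sum of its
principal $r$-by-$r$ minors ($\pdet X=1$ when $r=0$). At almost every point of
$\TT$ this rational function is the product of the non-zero eigenvalues of $X$,
and $\pdet X=\det X$ unless $\det X\equiv0$. The number of zeros of $\pdet X$ on
$\TT$, counted with multiplicity, is denoted by $\nu(X)$.

\section{The Minimax Theorem}

Suppose that the input in the setup of the Kalman-Yakubovich-Popov (KYP) Lemma is
divided between a minimizing and a maximizing player. The question is whether
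the order of the two optimizations matters. It arises, in particular, when a
finite horizon Integral Quadratic Constraint (IQC) is to be derived from an
infinite horizon one.

The closest earlier work is that of Megretski \cite{Meg}. He showed by an
example that convexity and concavity do not imply the minimax identity, and
proved the identity under a sufficient frequency condition, recalled in
\eqref{old} below. Later work on IQC factorization \cite{Sei,HLS,CS,SV} relies on
$J$-spectral factors with stable inverses, which exist only when the Popov
function is non-singular at every frequency. For differential games on a finite
horizon with uniformly definite control weights, Zhang \cite{Zha} proved that the
upper and lower values are equal whenever both are finite. Sun \cite{Sun} gave a
stochastic example, with degenerate weights, in which they are not.

This paper replaces Megretski's sufficient condition by a necessary and
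sufficient one, and determines the rank of the gap when the condition fails
(Theorem~\ref{thm:main}). It also treats identically singular diagonal blocks,
which are excluded in \cite{Meg} (Theorem~\ref{thm:gen}), and identifies exactly
what the condition of \cite{Meg} characterizes (Theorem~\ref{thm:part}).
All proofs are collected in the Appendix.

\subsection{Minimax in Discrete Time}

The data are a Schur matrix $A\in\RR^{n,n}$, a matrix $B\in\RR^{n,m}$, and
$Q=Q'\in\RR^{n+m,n+m}$, where $m=k+q$. The input is partitioned as $u=(v,w)$,
with $v$ of dimension $k$ and $w$ of dimension $q$. Let
\[ \s(x,u)=\AR{c}{x\\ u}'Q\AR{c}{x\\ u},\]
and, for $a\in\RR^n$ and real $v\in\ell^2_k$, $w\in\ell^2_q$, let
\begin{equation}\label{g}
g(a,v,w)=\sum_{t=0}^\infty\s(x(t),u(t)),\qquad x(t+1)=Ax(t)+Bu(t),\quad x(0)=a.
\end{equation}
The {\sl upper} and {\sl lower values}
\[ \up g(a)=\inf_v\sup_w g(a,v,w),\qquad \lo g(a)=\sup_w\inf_v g(a,v,w)\]
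always satisfy $\up g(a)\ge\lo g(a)$. The {\sl minimax identity} is the equality
$\up g(a)=\lo g(a)$.

The {\sl Popov function} is the rational matrix given on $\TT$ by
\begin{equation}\label{Pi}
\Pi(z)=\AR{cc}{\Pi_{11}(z)&\Pi_{12}(z)\\ \Pi_{21}(z)&\Pi_{22}(z)}
=\Lambda(z)'Q\Lambda(z),\qquad
\Lambda(z)=\AR{c}{(zI-A)^{-1}B\\ I_m},
\end{equation}
where $\Pi_{11}$ is $k$-by-$k$. The functional $g$ is convex in $v$ and concave
in $w$ exactly when
\begin{equation}\label{cc}
\Pi_{11}(z)\ge0,\qquad \Pi_{22}(z)\le0\qquad\forall\ z\in\TT.
\end{equation}
If \eqref{cc} fails, then $\up g\equiv+\infty$ or $\lo g\equiv-\infty$.
Theorem~2.1 of \cite{Meg} establishes the minimax identity when, in addition,
\begin{equation}\label{reg}
\Pi_{11}(z_0)>0,\qquad\Pi_{22}(z_0)<0\qquad\mbox{for some }z_0\in\TT,
\end{equation}
and
\begin{equation}\label{old}
\exists\ \e>0:\qquad
\AR{cc}{\Pi_{11}&\e\Pi_{12}\\ \e\Pi_{21}&-\Pi_{22}}\ge0\quad\mbox{on }\TT.
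\end{equation}

\subsubsection{A Necessary and Sufficient Condition of Minimax}

The exact condition is obtained by enlarging the diagonal blocks in \eqref{old}
to
\[ \Theta_1=\Pi_{11}+\Pi_{12}\Pi_{21},\qquad \Theta_2=-\Pi_{22}+\Pi_{21}\Pi_{12}.\]
It reads
\begin{equation}\label{new}
\exists\ \e>0:\qquad
\AR{cc}{\Pi_{11}+\Pi_{12}\Pi_{21}&\e\Pi_{12}\\
\e\Pi_{21}&-\Pi_{22}+\Pi_{21}\Pi_{12}}\ge0\quad\mbox{on }\TT.
\end{equation}
Its failure is measured by the number
\begin{equation}\label{d}
d(\Pi)=\frac{\nu(\Theta_1)+\nu(\Theta_2)-\nu(\Pi)}{2}.
\end{equation}
Under \eqref{reg}, the three terms in \eqref{d} count zeros of ordinary
determinants.

\begin{thm}\label{thm:main}
Let $A$ be a Schur matrix, and let \eqref{cc} and \eqref{reg} hold. Then there
are real symmetric matrices $\up P\ge\lo P$ such that $\up g(a)=a'\up Pa$ and
$\lo g(a)=a'\lo Pa$ for all $a\in\RR^n$, and
\[ \rank(\up P-\lo P)=d(\Pi).\]
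Moreover, the following conditions are equivalent:
\begin{itemize}
\item[(a)] $\up g(a)=\lo g(a)$ for every $a\in\RR^n$;
\item[(b)] $\up g(a)=\lo g(a)$ for every $a$ in the reachable subspace of $(A,B)$;
\item[(c)] condition \eqref{new} holds;
\item[(d)] $d(\Pi)=0$.
\end{itemize}
\end{thm}

No controllability is assumed. In particular, the rank of the gap depends on
$\Pi$ alone, and not on its realization.

\subsubsection{Examples}\label{sec:ex}

Under \eqref{cc}, condition \eqref{new} says that
$\e^2|v'\Pi_{12}w|^2\le(v'\Theta_1v)(w'\Theta_2w)$ for all vectors $v,w$.
Since $|\Pi_{12}w|^2\le w'\Theta_2w$, such a bound is automatic near a point where
$\Theta_1>0$, and likewise near a point where $\Theta_2>0$. Thus \eqref{new} holds
whenever, at each $z\in\TT$, at least one of $\Pi_{11}(z)$, $\Pi_{22}(z)$,
$\Pi(z)$ is non-singular. For instance, it holds for
\[ \Pi(z)=\AR{cc}{1&z-1\\ z'-1&-|z-1|^4},\]
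although \eqref{old} fails and $\Pi(1)$ is singular.

More generally, let $k=q=1$, assume \eqref{cc} and \eqref{reg}, and let
$\Pi_{11}$, $\Pi_{22}$, $\Pi_{12}$ vanish at $\zeta\in\TT$ to orders $2\alpha$,
$2\beta$, $\gamma$. The two terms of
$\det\Pi=\Pi_{11}\Pi_{22}-|\Pi_{12}|^2$ cannot cancel, so the contribution of
$\zeta$ to $d(\Pi)$ is
\[ \min(\alpha,\gamma)+\min(\beta,\gamma)-\min(\alpha+\beta,\gamma)
=\max\{0,\min(\alpha,\beta,\gamma,\alpha+\beta-\gamma)\}.\]

The counterexample in \cite[Section 2.1.1]{Meg} is
\begin{equation}\label{ex}
\begin{gathered}
x_1(t+1)=v(t),\qquad x_2(t+1)=w(t),\\
\s=(v-x_1)^2-2v(w-x_2)-(w-x_2)^2.
\end{gathered}
\end{equation}
Here $\alpha=\beta=\gamma=1$ at $\zeta=1$, so the gap must have rank one.
To check this directly, note that the density argument of \cite{Meg}, applied to
a general $a$, gives
\begin{align*}
\sup_wg&=\sum_t\{(v-x_1)^2+v^2\},\\
\inf_vg&=2a_1a_2-a_2^2-\sum_t\{(w-x_2)^2+w^2\}.
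\end{align*}
The minima of the two sums are $\rho a_1^2$ and $\rho a_2^2$, where
$\rho=(\sqrt5-1)/2$. Hence
\[ \up g(a)=\rho a_1^2,\qquad \lo g(a)=2a_1a_2-(1+\rho)a_2^2,\qquad
\up g(a)-\lo g(a)=\frac{(\rho a_1-a_2)^2}{\rho}.\]

\subsubsection{Singular Diagonal Blocks}

Assumption \eqref{reg} rules out, among others, the multipliers of passivity
type, for which $\Pi_{11}=0$ and $\Pi_{22}=0$. Without it the values can be
infinite. Let
\[ \up S=\{a\in\RR^n:\ |\up g(a)|<\infty\},\quad
\lo S=\{a\in\RR^n:\ |\lo g(a)|<\infty\},\quad S=\up S\cap\lo S.\]
The number $d(\Pi)$ now also counts the directions in which only one value is
finite.

\begin{thm}\label{thm:gen}
Let $A$ be a Schur matrix, and let \eqref{cc} hold. Then $\up S$ and $\lo S$ are
linear subspaces, on which $\up g$ and $\lo g$, respectively, are quadratic
forms, and
\begin{equation}\label{count}
\rank\left((\up g-\lo g)|_S\right)+\dim(\up S/S)+\dim(\lo S/S)=d(\Pi).
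\end{equation}
Moreover, the following conditions are equivalent:
\begin{itemize}
\item[(a)] $\up g(a)=\lo g(a)$ for every $a\in\RR^n$ at which at least one of the
two values is finite;
\item[(b)] the same is true for every such $a$ in the reachable subspace of $(A,B)$;
\item[(c)] condition \eqref{new} holds;
\item[(d)] $d(\Pi)=0$.
\end{itemize}
\end{thm}

Thus, under \eqref{cc} and \eqref{new}, the minimax identity can fail only
through $\up g(a)=+\infty$ and $\lo g(a)=-\infty$. Whether this happens cannot be
decided from $\Pi$. Indeed, for $A=0$ and $B=0$, the forms $\s=0$ and
$\s=2x_1v+2x_2w$ both give $\Pi=0$, and the second one has these infinite values
at $a=(1,1)$.

\subsubsection{Partial Optimal Values}

Besides the minimax identity, \cite[Theorem 2.1]{Meg} asserts that the two
partial optimal values are finite and continuous. These properties also have
exact frequency criteria, which account for the difference between \eqref{old}
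and \eqref{new}.

\begin{thm}\label{thm:part}
Let $A$ be a Schur matrix, and let \eqref{cc} and \eqref{reg} hold. Then, for each
$a\in\RR^n$,
\begin{itemize}
\item[(a)] $\sup_wg(a,v,w)$ is finite for all $v\in\ell^2_k$ if and only if
$\Pi_{21}\Pi_{12}\le-c\,\Pi_{22}$ on $\TT$ for some $c>0$, in which case it is
continuous in $v$;
\item[(b)] $\inf_vg(a,v,w)$ is finite for all $w\in\ell^2_q$ if and only if
$\Pi_{12}\Pi_{21}\le c\,\Pi_{11}$ on $\TT$ for some $c>0$, in which case it is
continuous in $w$.
\end{itemize}
Moreover, \eqref{old} holds if and only if, for all $a$, both partial optimal
values are finite everywhere and the minimax identity is satisfied.
\end{thm}

\subsection{Minimax in Continuous Time}

In continuous time, $A$ is a Hurwitz matrix, $v$ and $w$ are square integrable on
$[0,\infty)$, and
\begin{equation}\label{gc}
g(a,v,w)=\int_0^\infty\s(x(t),u(t))\,dt,\qquad \dot x=Ax+Bu,\quad x(0)=a.
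\end{equation}
The rational matrix $\Pi(s)$ is defined by formula \eqref{Pi} on $j\RR$.

\begin{thm}\label{thm:ct}
Theorems \ref{thm:main}, \ref{thm:gen} and \ref{thm:part} hold for the functional
\eqref{gc}, with ``Schur'' replaced by ``Hurwitz'', $\ell^2$ by $L^2[0,\infty)$,
and $\TT$ by $j\RR\cup\{\infty\}$, both in the frequency conditions and in the
definition of $\nu$.
\end{thm}

Zeros at $s=\infty$, which come from singular input weights, are counted in the
same way as all others.

\section{An Indefinite KYP Lemma}

The KYP Lemma of \cite[Theorems 1.1 and 1.5]{Meg} completes $\s$ to a square with
marginally stable zero dynamics. In the minimax setup, each of the two values
completes $\s$ to a difference of squares. For $\Pi_{11}>0$ and $\Pi_{22}<0$ at
all frequencies, this is the $J$-spectral factorization used in \cite{Sei,HLS}.
Factorizations with boundary zeros have also been studied, for example in
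\cite{Lar}. The purpose here is to relate them to the two values, and to find one
which is suitable for IQC analysis.

\subsection{Completion to a Difference of Squares}

Let $J=\diag(I_k,-I_q)$. Neither \eqref{old} nor \eqref{new} is needed in the next
statement.

\begin{thm}\label{thm:kyp}
Under the assumptions of Theorem~\ref{thm:main}, let $P=\up P$ or $P=\lo P$. Then
there exist $C\in\RR^{m,n}$ and $D\in\RR^{m,m}$ such that, for all $x$ and $u$,
\begin{equation}\label{sq}
\s(x,u)+(Ax+Bu)'P(Ax+Bu)-x'Px=(Cx+Du)'J(Cx+Du),
\end{equation}
and
\begin{equation}\label{outer}
\det\AR{cc}{\lambda A-I&\lambda B\\ C&D}\ne0\qquad\forall\ |\lambda|<1.
\end{equation}
The same holds in continuous time, under the corresponding assumptions, with
$\s(x,u)+2x'P(Ax+Bu)$ on the left side of \eqref{sq}, and with \eqref{outer}
replaced by
\[ \det\AR{cc}{A-sI&B\\ C&D}\ne0\qquad\forall\ \re s>0.\]
\end{thm}

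\subsection{Application: Integral Quadratic Constraints}

We use the discrete time terminology of \cite{Meg}. A {\sl system} $\Delta$ is a
set of pairs $(v,w)$ of one-sided real sequences. It is {\sl weakly causally
stable} when, for all $T\ge0$, $(v,w)\in\Delta$, and $v_*\in\ell^2_k$ equal to $v$
up to time $T$, there are square summable $(v_i,w_i)\in\Delta$, equal to $(v,w)$
up to time $T$, with $\|v_i-v_*\|\to0$. We call $\Delta$ {\sl causally stable}
when one can take $v_i=v_*$, as for the graph of any bounded causal operator.

Fix $X_0\subset\RR^n$, and let $x$ be the state generated by $u=(v,w)$ from
$x(0)\in X_0$. The {\sl conditional} IQC defined by $\s$ requires that, for some
continuous function $\kappa$,
\begin{equation}\label{iqc}
\sum_{t=0}^\infty\s(x(t),u(t))\ge-\kappa(x(0),u(0))
\end{equation}
for all $x(0)\in X_0$ and all square summable $u\in\Delta$. The {\sl complete} IQC
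requires such a bound for all partial sums, all $x(0)\in X_0$, and all
$u\in\Delta$.

\begin{thm}\label{thm:iqc}
Under the assumptions of Theorem~\ref{thm:main}, let $\Delta$ satisfy the
conditional IQC defined by $\s$. Assume either that $\Delta$ is causally stable,
or that $\Delta$ is weakly causally stable and
$\Pi_{21}\Pi_{12}\le-c\,\Pi_{22}$ on $\TT$ for some $c>0$. Then
\begin{itemize}
\item[(a)] $\Delta$ satisfies the complete IQC defined by the form \eqref{sq} with
$P=\up P$;
\item[(b)] if \eqref{new} holds and $\lo P\le0$, then $\Delta$ satisfies the
complete IQC defined by $\s$.
\end{itemize}
\end{thm}

Part (a) provides a ``hard'' factorization in the sense of \cite{Sei} for
multipliers which may be singular on $\TT$. Part (b) contains
\cite[Theorem 2.2]{Meg}, whose first hypothesis is \eqref{reg} with \eqref{old},
and whose second hypothesis is used there to obtain $\lo g\le0$.

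\subsection{A Counterexample}

In Theorem~\ref{thm:iqc}, one can neither replace $\up P$ by $\lo P$ in (a) nor
omit \eqref{new} in (b). For the example \eqref{ex}, the form \eqref{sq} with
$P=\lo P$ is
\[ \s_1=(v-x_1+x_2)^2-((1+\rho)w-\rho x_2)^2.\]
It has the same Popov function as $\s$, and its lower value is zero. Let
$X_0=\{0\}$, and let $\Delta$ be given by $w=-v$. On square summable signals
\[ \sum_t\s_1=\sum_t\s=\sum_t2v(v-x_1)=\sum_t(v-x_1)^2\ge0,\]
so the conditional IQC holds. However, for $v(0)=0$ and $v(1)=\tau$, the sum of
$\s_1$ over $t=0,1$ equals $-(1+\rho)\tau^2$, which has no lower bound in terms of
$x(0)$ and $u(0)$.

\section{Appendix}

The proofs represent the two values by stationary points of $g$ which are not
square summable, but whose transforms are rational and may have poles on $\TT$.
The player who optimizes last may use every pole of finite cost. The other
player may use only the poles which do not interact with those. The interaction
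is a residue pairing, and its rank turns out to be $d(\Pi)$. The construction is
analogous to the selection of maximal neutral invariant subspaces in the theory
of Riccati equations \cite{LR}.

Apart from the Smith form and the basic theory of modules over a principal ideal
domain, we use two classical results.
\begin{itemize}
\item {\sl Spectral factorization} \cite{You}: a rational matrix which is bounded
and positive semidefinite on $\TT$ equals $F(z)'F(z)$ there, for a square rational
matrix $F$ with no poles on $\TT$. (In the rank deficient case the factor is
padded with zero rows.)
\item {\sl Fredholm property} \cite{BS}: a block Toeplitz operator on $\ell^2_r$
whose symbol is continuous and invertible on $\TT$ is Fredholm. In particular, its
range is closed.
\end{itemize}

\subsection{Rational Functions and Signals}

\subsubsection{Signals of Polynomial Growth}

Let $\cK$ be the field of complex rational functions. For a matrix $X$ over $\cK$
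put $X^\sim(z)=X(1/z')'$, so that $X^\sim=X'$ on $\TT$. Define
\begin{itemize}
\item $\cR$: the functions with no poles on $\TT$, i.e., those bounded on $\TT$;
\item $\cK_+$: the functions with no poles in $1<|z|\le\infty$, and
$\cR_+=\cR\cap\cK_+$;
\item $\cR_-$: the functions with no poles in $|z|\le1$ which vanish at $z=0$.
\end{itemize}
Partial fractions give $\cK=\cK_+\oplus\cR_-$ and $\cR=\cR_+\oplus\cR_-$. The rings
$\cR$ and $\cR_+$ are rings of fractions of $\CC[1/z]$. Hence they are principal
ideal domains, with field of fractions $\cK$.

We identify a sequence $u(t)$ with its transform $\sum_tu(t)z^{-t}$. Elements of
$\cK_+$, expanded in $|z|>1$, are one-sided sequences of at most polynomial growth.
Elements of $\cR$, expanded near $\TT$, are exponentially decaying two-sided
sequences, supported on $t\ge0$ for $\cR_+$ and on $t<0$ for $\cR_-$. The complex
space $\ell^2_m$ becomes a subspace of $L^2(\TT;\CC^m)$. We write $\cP$ for the
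orthogonal projection onto it, and $\ip{\cdot}{\cdot}$, $\|\cdot\|$ for the scalar
product (linear in the second argument) and the norm of $L^2(\TT;\CC^m)$.

The scalar product extends to $x\in\cK_+^m$, $y\in\cR^m$ by
$\ip xy=\ip yx'=\sum_{t\ge0}x(t)'y(t)$. It depends on $y$ only through $\cP y$.
For small $\eta>0$,
\begin{equation}\label{contour}
\ip xy=\frac1{2\pi j}\oint_{|z|=1-\eta}x^\sim y\,\frac{dz}z,\qquad
\ip yx=\frac1{2\pi j}\oint_{|z|=1+\eta}y^\sim x\,\frac{dz}z .
\end{equation}
When $x^\sim y\in\cR$, both contours can be moved to $\TT$. For example,
$\ip x{X^\sim y}=\ip{Xx}y$ whenever $X$, $Xx$ and $y$ have entries in $\cR$.

For $f\in\cK$, let $\res f$ be the sum of the residues of $f(z)/z$ at the points
of $\TT$. If $u,e$ are vectors over $\cK_+$ such that $Xe$ and $X^\sim u$ have
entries in $\cR$, then \eqref{contour} gives
\begin{equation}\label{green}
\ip{X^\sim u}e-\ip u{Xe}=\res(u^\sim Xe).
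\end{equation}
Also,
\begin{equation}\label{test}
f\in\cR\quad\Longleftrightarrow\quad\res(\chi f)=0\ \ \forall\ \chi\in\cR,
\end{equation}
since for $f\notin\cR$ a suitable polynomial multiple of $f$ has exactly one pole
on $\TT$, and this pole is simple.

Every $x\in\cK_+^m$ has a {\sl cutoff sequence}: scalar functions
$\phi_i\in\cR_+$ such that
\begin{equation}\label{cut}
\begin{gathered}
\phi_ix\in\cR_+^m,\qquad \|\phi_iy-y\|\to0\quad\forall\ y\in L^2(\TT),\\
\ip{\phi_ix}y\to\ip xy\quad\forall\ y\in\cR^m.
\end{gathered}
\end{equation}
To construct one, take $r_i\uparrow1$, and let $\phi_i$ be the product of the
factors $(z-\zeta)/(z-r_i\zeta)$ over the poles $\zeta\in\TT$ of $x$, repeated
according to their orders. On $\TT$ each factor is bounded by $2$ and tends to $1$
almost everywhere, which gives the second property. The third follows from
\eqref{contour}, because $\phi_i^\sim\to1$ uniformly on $|z|=1-\eta$.

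\subsubsection{Consequences of the Smith Form}

For $X\in\cR^{l,m}$, let $N(X)=\{u\in\cK^m:\ Xu\in\cR^l\}$, and let $\ker X$ be the
kernel of $X$ in $\cK^m$. Dimensions of quotient spaces are taken over $\CC$.

\begin{lem}\label{lem:smith}
For every $X\in\cR^{l,m}$:
\begin{itemize}
\item[(a)] there is $X^-\in\cK^{m,l}$, with columns in $N(X)$, such that $XX^-X=X$;
\item[(b)] if $y\in\cK^m$ and $y^\sim u\in\cR$ for all $u\in N(X)$, then
$y\in X^\sim\cR^l$;
\item[(c)] $\dim N(X)/(\cR^m+\ker X)=\nu(X^\sim X)/2$.
\end{itemize}
\end{lem}

\begin{pf}
Write $X=U\Sigma V$, where $U,V$ are invertible over $\cR$, and the only non-zero
entries of $\Sigma$ are the diagonal entries $\delta_1,\dots,\delta_r\in\cR$. Let
$\Sigma^-$ be the transpose of $\Sigma$ with each $\delta_i$ replaced by
$1/\delta_i$. Then $X^-=V^{-1}\Sigma^-U^{-1}$ satisfies (a).

In (b), $y^\sim$ must vanish on the $\cK$-subspace $\ker X\subset N(X)$. Hence
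$y^\sim=(y^\sim X^-)X$, and $y^\sim X^-$ has entries in $\cR$.

The quotient in (c) is isomorphic to $\bigoplus_i\delta_i^{-1}\cR/\cR$. Its
dimension is the number of zeros on $\TT$ of $\delta_1\cdots\delta_r$, which is the
greatest common divisor of the $r$-by-$r$ minors of $X$. By the Cauchy-Binet
formula, $\pdet(X^\sim X)$ equals, on $\TT$, the sum of the squared moduli of these
minors. It therefore has twice as many zeros on $\TT$.
\end{pf}

\subsubsection{The Functional in the Frequency Domain}

From now on $A$ is a Schur matrix and \eqref{cc} holds. It is convenient to allow
complex $a,v,w$. Then $g$ is the sum of its values at the real and at the
imaginary parts of $(a,v,w)$. For real $a$ the second summand is a problem with
zero initial state, for which $\sup_wg(0,v,w)\ge0$ and $\inf_vg(0,v,w)\le0$, with
equality at $v=0$ and at $w=0$ respectively. Hence the two values at a real $a$ do
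not change. The complex values are also invariant under complex conjugation of
$a$. Consequently, the complex subspaces and Hermitian forms found below are the
complexifications of the real ones, with the same dimensions and ranks.

Let $\xi_a\in\cR_+^{n+m}$ be the sequence $(A^ta,0)$. The trajectory in \eqref{g} is
$(x,u)=\Lambda u+\xi_a$. Therefore
\begin{equation}\label{gb}
g(a,v,w)=g_{b_a}(v,w)+\ip{\xi_a}{Q\xi_a},\qquad
g_b(v,w)=\ip u{\Pi u}+2\re\ip ub,
\end{equation}
where $b_a=\cP\Lambda^\sim Q\xi_a\in\cR_+^m$ is linear in $a$.

Past inputs produce linear terms of this type:
\begin{equation}\label{past}
\cP\Pi e=b_a\qquad\mbox{for }e\in\cR_-^m,\quad a=\sum_{t<0}A^{-t-1}Be(t).
\end{equation}
Indeed, $\cP\Lambda e=\xi_a$, while $\Lambda^\sim Q$ has no poles in $|z|\le1$, and
so maps $\cR_-^{n+m}$ into $\cR_-^m$.

\subsection{Generalized Saddle Points}

\subsubsection{The Residue Pairing}

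Factor $\Pi_{11}=F^\sim F$ and $-\Pi_{22}=G^\sim G$, with $F\in\cR^{k,k}$ and
$G\in\cR^{q,q}$. Let
\[ H=\AR{cc}{F&0\\ 0&G},\qquad Z_1=\AR{c}{F\\ \Pi_{21}},\qquad
Z_2=\AR{c}{G\\ \Pi_{12}},\]
so that $\Theta_i=Z_i^\sim Z_i$. At every point of $\TT$,
\begin{equation}\label{accr}
\re(u'J\Pi u)=|Hu|^2\qquad\forall\ u\in\CC^m.
\end{equation}
Hence $\ker\Pi\subset\ker H$, which in turn gives
$\ker\Pi=\ker Z_1\times\ker Z_2$.

Define the $\cR$-modules $N_1=N(Z_1)$, $N_2=N(Z_2)$, and
\begin{align*}
N&=N_1\times N_2=\{u\in\cK^m:\ Hu\in\cR^m,\ \Pi u\in\cR^m\},\\
N_1^0&=\{v\in N_1:\ v^\sim\Pi_{12}w\in\cR\ \ \forall\ w\in N_2\},\\
N_2^0&=\{w\in N_2:\ v^\sim\Pi_{12}w\in\cR\ \ \forall\ v\in N_1\},\\
\up L&=N_1^0\times N_2,\qquad \lo L=N_1\times N_2^0.
\end{align*}
Both $\up L$ and $\lo L$ contain $L_0=\cR^m+\ker\Pi$. For $u_i=(v_i,w_i)\in N$, the
diagonal blocks of $\Pi$ contribute only bounded terms to $u_1^\sim\Pi u_2$, so
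that
\begin{equation}\label{cross}
u_1^\sim\Pi u_2-v_1^\sim\Pi_{12}w_2-w_1^\sim\Pi_{21}v_2\in\cR.
\end{equation}
Finally, let $W_i=N_i/N_i^0$, and
\[ \omega(v,w)=\res(v^\sim\Pi_{12}w)\qquad(v\in N_1,\ w\in N_2).\]
By \eqref{test}, $\omega$ induces a non-degenerate sesquilinear pairing of $W_1$
with $W_2$.

\begin{lem}\label{lem:pair}
Let $L=\up L$ or $L=\lo L$. Then
\begin{itemize}
\item[(a)] a vector $e\in\cK^m$ belongs to $L$ if and only if $u^\sim\Pi e\in\cR$
for all $u\in L$;
\item[(b)] $\dim W_1=\dim W_2=d(\Pi)$;
\item[(c)] $d(\Pi)=0$ if and only if \eqref{new} holds.
\end{itemize}
\end{lem}

\begin{pf}
(a) The ``only if'' part follows from \eqref{cross}. For the converse, use
$\ker\Pi\subset\ker H$ to find $X\in\cK^{m,m}$ with $H=X^\sim\Pi$, i.e.,
$\Pi X=H^\sim$. Since $J$ commutes with $H$, identity \eqref{accr} gives, for
$y\in\CC^m$ and almost everywhere on $\TT$,
\[ |HXy|^2=\re\left((HXy)'Jy\right)\le|HXy|\,|y|.\]
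Thus $HX$ is bounded on $\TT$, and the columns of $X$ lie in $N$. For every
$u\in N$ we have $X^\sim\Pi u=Hu\in\cR^m$. Taking $u=(0,w)$ and $u=(v,0)$, and using
\eqref{cross}, shows that the columns of $X$ lie in $N_1^0\times N_2^0\subset L$.

Now let $u^\sim\Pi e\in\cR$ for all $u\in L$. The choice $u\in\cR^m$ gives
$\Pi e\in\cR^m$, and the columns of $X$ give $He\in\cR^m$. So $e\in N$. If
$L=\up L$, the vectors $u=(0,w)$ with $w\in N_2$ show that the first component of
$e$ is in $N_1^0$. If $L=\lo L$, use $u=(v,0)$ with $v\in N_1$ in the same way.

(b) Consider the sesquilinear form $\res(u^\sim\Pi e)$ on $N(\Pi)$. By
\eqref{test} and Lemma~\ref{lem:smith}(b), its left and right null spaces both
equal $L_0$. Hence it is non-degenerate on $N(\Pi)/L_0$. By
Lemma~\ref{lem:smith}(c), this space has dimension $\nu(\Pi^2)/2=\nu(\Pi)$. By (a)
and \eqref{test}, its subspace $L/L_0$ is its own orthogonal complement, so that
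\[ \dim L/L_0=\nu(\Pi)/2.\]
On the other hand, Lemma~\ref{lem:smith}(c), applied to $Z_1$ and $Z_2$, gives
\[ \dim N/L_0=(\nu(\Theta_1)+\nu(\Theta_2))/2.\]
Thus $\dim N/L=d(\Pi)$. It remains to note that $N/\up L\cong W_1$ and
$N/\lo L\cong W_2$.

(c) By (b), $d(\Pi)=0$ means that $v^\sim\Pi_{12}w\in\cR$ for all $v\in N_1$ and
$w\in N_2$. This follows from \eqref{new}, which gives
$\e|v'\Pi_{12}w|\le|Z_1v|\,|Z_2w|$ on $\TT$. Conversely, let $d(\Pi)=0$, and take
$Z_1^-,Z_2^-$ from Lemma~\ref{lem:smith}(a). Then
$\Gamma=(Z_1^-)^\sim\Pi_{12}Z_2^-$ is bounded on $\TT$. The second block rows of
$Z_iZ_i^-Z_i=Z_i$ read $\Pi_{21}Z_1^-Z_1=\Pi_{21}$ and $\Pi_{12}Z_2^-Z_2=\Pi_{12}$.
Hence $\Pi_{12}=Z_1^\sim\Gamma Z_2$, and the matrix in \eqref{new} equals
\[ \AR{cc}{Z_1&0\\ 0&Z_2}'\AR{cc}{I&\e\Gamma\\ \e\Gamma'&I}\AR{cc}{Z_1&0\\ 0&Z_2},\]
which is positive semidefinite on $\TT$ for small $\e>0$.
\end{pf}

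\subsubsection{The Stationarity Equation}

For $u\in N\cap\cK_+^m$ let $\cT u=\cP\Pi u\in\cR_+^m$. Given $b\in\cR_+^m$, a
solution of
\begin{equation}\label{stat}
\cT u+b=0
\end{equation}
will be called an {\sl upper solution} for $b$ when $u\in\up L\cap\cK_+^m$, and a
{\sl lower solution} when $u\in\lo L\cap\cK_+^m$. The homogeneous equation is
described by the spaces
\begin{align*}
E_1&=\{v\in\cK_+^k:\ Fv=0,\ \Pi_{21}v\in\cR_-^q\}\subset N_1,\\
E_2&=\{w\in\cK_+^q:\ Gw=0,\ \Pi_{12}w\in\cR_-^k\}\subset N_2.
\end{align*}

\begin{lem}\label{lem:ker}
Let $u=(v,w)\in N\cap\cK_+^m$ and $\cT u=0$. Then $\omega(v,w)=\|Hu\|^2$, and if
this number is zero then $u\in E_1\times E_2$. The sets of upper and of lower
solutions for $b=0$ are, respectively,
\[ (E_1\cap N_1^0)\times E_2\qquad\mbox{and}\qquad E_1\times(E_2\cap N_2^0).\]
\end{lem}

\begin{pf}
Pairing the two rows of $\cT u=0$ with $v$ and $w$ gives
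\[ \|Fv\|^2+\ip v{\Pi_{12}w}=0,\qquad \ip{\Pi_{21}v}w-\|Gw\|^2=0.\]
The first claim follows by subtraction and \eqref{green}. If $Hu=0$, then
$\cT u=0$ reduces to $\cP\Pi_{12}w=0$ and $\cP\Pi_{21}v=0$, so
$u\in E_1\times E_2$. Finally, $\omega(v,w)=0$ for $(v,w)$ in $\up L$ or $\lo L$,
and $\cT$ vanishes on $E_1\times E_2$.
\end{pf}

The Toeplitz operator with symbol $\Pi$ need not have closed range in $\ell^2_m$.
Nevertheless, a Fredholm alternative holds in each of the two classes of
solutions.

\begin{lem}\label{lem:fred}
Let $L=\up L$ or $L=\lo L$, let $L_+=L\cap\cK_+^m$, and let $b\in\cR_+^m$. Equation
\eqref{stat} has a solution in $L_+$ if and only if $\ip eb=0$ for every
$e\in L_+$ with $\cT e=0$.
\end{lem}

\begin{pf}
By \eqref{green} and Lemma~\ref{lem:pair}(a), $\ip e{\cT u}=\ip{\cT e}u$ for
$e,u\in L_+$. This proves necessity. For sufficiency we may assume $\Pi\ne0$, as
otherwise the condition forces $b=0$.

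{\sl Step 1: reduction to an invertible symbol.}
Any matrix over $\cK$ can be turned into a matrix over $\cK_+$ by a scalar factor
which is a unit of $\cR$, namely a polynomial in $1/z$ cancelling its poles in
$1<|z|\le\infty$. If $\chi$ is such a factor for $\Pi$, then
$\chi\Pi L_+\subset\cK_+^m\cap\cR^m=\cR_+^m$. Hence $\Pi L_+$ is a free
$\cR_+$-module of some rank $r\le m$. Choose a matrix $U$, with $r$ columns in
$L_+$, such that the columns of $\Pi U$ form a basis of $\Pi L_+$. They are
linearly independent over $\cK$. Applying the same kind of scalar factors to the
elements of $L$ gives $\Pi L=\Pi U\cR^r$.

The columns of $I_m$ lie in $L_+$, so $\Pi=\Pi U\Psi$ for some
$\Psi\in\cR_+^{r,m}$. By Lemma~\ref{lem:pair}(a), the matrix $M=U^\sim\Pi U$ has
entries in $\cR$. Since $\Pi=\Pi^\sim=\Psi^\sim U^\sim\Pi$, we have
\begin{equation}\label{PiU}
\Pi U=\Psi^\sim M.
\end{equation}
We claim that $M$ is invertible over $\cR$. Let $y\in\cR^r$. As
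$U^\sim\Pi=(\Pi U)^\sim$ has full row rank, $U^\sim\Pi e=y$ for some $e\in\cK^m$.
Each $u\in L$ satisfies $\Pi u=\Pi U\xi$ with $\xi\in\cR^r$, and then
$u^\sim\Pi e=\xi^\sim y\in\cR$. By Lemma~\ref{lem:pair}(a), $e\in L$. Hence
$\Pi e=\Pi U\xi_0$ with $\xi_0\in\cR^r$, and $M\xi_0=y$. This proves the claim.

{\sl Step 2: the reduced equation.}
The operator $\cT_M\xi=\cP M\xi$ on $\ell^2_r$ is self-adjoint and Fredholm, so its
range is the orthogonal complement of its kernel. Moreover,
\begin{equation}\label{rat}
\xi\in\ell^2_r,\quad\cT_M\xi\in\cR_+^r\qquad\Longrightarrow\qquad\xi\in\cR_+^r.
\end{equation}
Indeed, for $t<0$ the coefficients of $M$ have the form $C_1A_1^{-t-1}B_1$ with a
Schur matrix $A_1$, so those of $M\xi$ are
$C_1A_1^{-t-1}\sum_{i\ge0}A_1^iB_1\xi(i)$. Thus $(I-\cP)M\xi\in\cR_-^r$. It follows
that $M\xi\in\cR^r$, and $\xi\in\cR^r\cap\ell^2_r=\cR_+^r$.

Write $b(t)=C_2A_2^tb_2$ with a Schur matrix $A_2$, and let
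\[ \beta(t)=\sum_{i\ge0}U(i)'b(t+i)
=\Big(\sum_{i\ge0}U(i)'C_2A_2^i\Big)A_2^tb_2\qquad(t\ge0).\]
Then $\beta\in\cR_+^r$, and $\ip\xi\beta=\ip{U\xi}b$ for all $\xi\in\cR_+^r$, all
sums being absolutely convergent. If $\cT_M\xi=0$, then $\xi\in\cR_+^r$ by
\eqref{rat}, so $U\xi\in L_+$. Also $\Pi U\xi=\Psi^\sim M\xi\in\cR_-^m$, because
$M\xi\in\cR_-^r$ and $\Psi^\sim$ has no poles in $|z|\le1$. The assumption on $b$
now gives $\ip\xi\beta=0$. Consequently $\cT_M\xi_*=-\beta$ has a solution, and
$\xi_*\in\cR_+^r$ by \eqref{rat}.

{\sl Step 3: return to \eqref{stat}.}
Let $u=U\xi_*\in L_+$. For every $e\in\cR_+^m$, by \eqref{PiU},
\[ \ip e{\Pi u}=\ip{\Psi e}{M\xi_*}=-\ip{\Psi e}\beta=-\ip{U\Psi e}b=-\ip eb.\]
The last equality holds because $e-U\Psi e$ lies in $L_+\cap\ker\Pi$. Hence
$\cT u=-b$.
\end{pf}

The next statement shows that every admissible singularity on $\TT$ occurs in a
solution of \eqref{stat} for some initial state.

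\begin{lem}\label{lem:onto}
For every $u\in N$ there exist $a\in\CC^n$ and $u_0\in N\cap\cK_+^m$ such that
$u_0-u\in\cR^m$ and $\cT u_0+b_a=0$.
\end{lem}

\begin{pf}
By Hermite interpolation there is a polynomial $\chi(z)$ with $(1-\chi)u\in\cR^m$
and $\chi\Pi u\in\cR_-^m$: the first requirement concerns finitely many points of
$\TT$, and the second finitely many points of $|z|<1$. Write $\chi u=u_0+e$ with
$u_0\in\cK_+^m$ and $e\in\cR_-^m$. Then $u_0-u\in\cR^m$, so $u_0\in N$. With $a$
from \eqref{past}, $\cT u_0+b_a=\cP(\chi\Pi u)=0$.
\end{pf}

\subsubsection{Solutions and Values}

\begin{lem}\label{lem:val}
Let $b\in\cR_+^m$. The value $\inf_v\sup_wg_b(v,w)$, taken over $v\in\ell^2_k$ and
$w\in\ell^2_q$, is finite if and only if there is an upper solution $u_0$ for $b$.
In that case it equals $\ip{u_0}b$. The same relation holds between
$\sup_w\inf_vg_b(v,w)$ and lower solutions.
\end{lem}

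\begin{pf}
Changing the sign of $g_b$ and exchanging the players reduces the second
statement to the first. Write $b=(f,h)$, so that
\[ g_b(v,w)=\|Fv\|^2-\|Gw\|^2+2\re\{\ip v{\Pi_{12}w}+\ip vf+\ip wh\}.\]
Suppose first that $u_0=(v_0,w_0)$ is an upper solution. Let
$\theta=\ip{v_0}{\Pi_{12}w_0}$. Since $v_0\in N_1^0$, formula \eqref{green} gives
$\ip{w_0}{\Pi_{21}v_0}=\theta'$. By \eqref{stat},
\[ \ip{v_0}f=-\|Fv_0\|^2-\theta,\qquad \ip{w_0}h=\|Gw_0\|^2-\theta'.\]
In particular, the number
\[ \gamma=\ip{u_0}b=\|Gw_0\|^2-\|Fv_0\|^2-2\re\theta\]
is real.

{\sl Step 1: the lower bound.}
Let $\phi_i$ be a cutoff sequence for $w_0$, and let $v\in\ell^2_k$. By
\eqref{stat}, $\ip v{\Pi_{12}w_0+f}=-\ip{Fv}{Fv_0}$. As $Gw_0$ and $\Pi_{12}w_0$ are
square integrable on $\TT$, \eqref{cut} yields
\[ \lim_{i\to\infty}g_b(v,\phi_iw_0)=\|Fv-Fv_0\|^2+\gamma.\]
Hence $\sup_wg_b(v,w)\ge\gamma$ for every $v$.

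{\sl Step 2: the upper bound.}
Since $v_0\in N_1^0$, Lemma~\ref{lem:smith}(b) applies to $X=Z_2$ and the vector
$\Pi_{21}v_0$. It gives
\[ \Pi_{21}v_0=G^\sim y_0+\Pi_{21}e,\qquad y_0\in\cR^q,\quad e\in\cR^k.\]
By Hermite interpolation, choose a polynomial $\chi$ in $1/z$ with
$\chi e\in\cR_+^k$ and $(1-\chi)v_0\in\cR_+^k$. Put $v_*=\chi(v_0-e)$ and
$y=\chi y_0\in\cR^q$. Then
\[ v_*\in N_1\cap\cK_+^k,\qquad v_0-v_*\in\cR_+^k,\qquad \Pi_{21}v_*=G^\sim y.\]
Let $\phi_i$, $i\ge1$, now be a cutoff sequence for $v_*$, and let
$v_i=v_0+(\phi_i-1)v_*$. Then $v_i\in\cR_+^k$, $\|Fv_i-Fv_0\|\to0$, and
\begin{equation}\label{weak}
\ip{v_i}{f_1}\to\ip{v_0}{f_1}\qquad\forall\ f_1\in\cR^k.
\end{equation}
For $w\in\ell^2_q$, the second row of \eqref{stat} gives
\[ \ip w{\Pi_{21}v_i+h}=\ip w{\Pi_{21}(v_i-v_0)-\Pi_{22}w_0}
=\ip{Gw}{(\phi_i-1)y+Gw_0}.\]
Completing the square in $Gw$, we obtain
\begin{equation}\label{ub}
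\sup_wg_b(v_i,w)\le\|Fv_i\|^2+2\re\ip{v_i}f+\|(\phi_i-1)y+Gw_0\|^2\to\gamma.
\end{equation}
Together with Step 1, this shows that the value is $\gamma$.

{\sl Step 3: the case of no upper solution.}
By Lemmas \ref{lem:ker} and \ref{lem:fred}, $b$ is now not orthogonal to
$(E_1\cap N_1^0)\times E_2$. Suppose that $\ip eh\ne0$ for some $e\in E_2$, and let
$\phi_i$ be a cutoff sequence for $e$. For all $v\in\ell^2_k$ and $\tau\in\CC$,
\[ \lim_{i\to\infty}g_b(v,\tau\phi_ie)=g_b(v,0)+2\re\ip{\tau e}h,\]
so the value is $+\infty$.

Otherwise $h$ is orthogonal to $E_2$, and $\ip ef\ne0$ for some
$e\in E_1\cap N_1^0$. By Lemma~\ref{lem:fred}, there is an upper solution
$(v_0,w_0)$ for $(0,h)$. Then $(v_0+\tau e,w_0)$ is also one, for every
$\tau\in\CC$. Apply Step 2 to this solution. Since
$g_b(v,w)=g_{(0,h)}(v,w)+2\re\ip vf$, relations \eqref{weak} and \eqref{ub} give
\[ \inf_v\sup_wg_b(v,w)\le\ip{w_0}h+2\re\ip{v_0+\tau e}f.\]
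As $\tau$ is arbitrary, the value is $-\infty$.
\end{pf}

\subsection{Minimax Theorem Proofs}

\subsubsection{Proof of Theorem~\ref{thm:gen}}

By \eqref{gb} and Lemma~\ref{lem:val}, $\up S$ consists of those $a$ for which
$b_a$ has an upper solution. Hence it is a subspace. Choosing the solution
linearly in $a\in\up S$ shows that $\up g$ is a Hermitian form on $\up S$. The same
applies to $\lo S$ and $\lo g$.

{\sl Step 1: a formula for the gap.}
Let $a\in S$, and let $u_1=(v_1,w_1)$ be an upper and $u_2=(v_2,w_2)$ a lower
solution for $b_a$. Recall that $v_1\in N_1^0$ and $w_2\in N_2^0$. By
Lemma~\ref{lem:val}, \eqref{green} and \eqref{cross},
\[ \up g(a)-\lo g(a)=\ip{b_a}{u_1}-\ip{u_2}{b_a}
=\ip{u_2}{\Pi u_1}-\ip{\Pi u_2}{u_1}=-\omega(v_2,w_1).\]
The right side equals $\omega(v_2-v_1,w_2-w_1)$, and $\cT(u_2-u_1)=0$. Thus, by
Lemma~\ref{lem:ker},
\begin{equation}\label{gap}
\up g(a)-\lo g(a)=\|H(u_2-u_1)\|^2.
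\end{equation}

{\sl Step 2: the null space of the gap.}
Write $[v]$ for the class of $v\in N_1$ in $W_1$, and let $Y_i$ be the image of
$E_i$ in $W_i$. Define a linear map
\[ \pi:\ \lo S\to W_1/Y_1,\qquad \pi(a)=[v_2]+Y_1,\]
where $(v_2,w_2)$ is any lower solution for $b_a$. It is well defined by
Lemma~\ref{lem:ker}. It is onto by Lemma~\ref{lem:onto}, applied to
$u=(v,0)\in\lo L$ with an arbitrary $v\in N_1$.

We claim that
\begin{equation}\label{null}
\ker\pi=\{a\in S:\ \up g(a)=\lo g(a)\}.
\end{equation}
If $\pi(a)=0$, subtracting an element of $E_1\times\{0\}$ produces a lower solution
with $v_2\in N_1^0$. This is also an upper solution, so $a\in S$ and the two values
agree. Conversely, let the values agree at $a\in S$. Then \eqref{gap} and
Lemma~\ref{lem:ker} give $v_2-v_1\in E_1$, so $[v_2]=[v_2-v_1]\in Y_1$.

{\sl Step 3: counting dimensions.}
Let $a\in\lo S$ and $b_a=(f,h)$, and let $(v_2,w_2)$ be a lower solution. By Lemmas
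\ref{lem:ker} and \ref{lem:fred}, $f$ is orthogonal to $E_1$, and hence
$a\in\up S$ if and only if $h$ is orthogonal to $E_2$. For $w\in E_2$ we have
$Gw=0$ and $\cP\Pi_{12}w=0$, so \eqref{stat} and \eqref{green} give
\[ \ip hw=-\ip{\Pi_{21}v_2}w=-\omega(v_2,w).\]
Thus $a\in S$ if and only if $[v_2]$ belongs to the annihilator
$Y_2^\perp\subset W_1$ of $Y_2$ with respect to $\omega$. The case $a=0$ shows that
$Y_1\subset Y_2^\perp$. Therefore $S=\pi^{-1}(Y_2^\perp/Y_1)$.

By Lemma~\ref{lem:pair}(b), $\dim W_1=d(\Pi)$ and
$\dim Y_2^\perp=d(\Pi)-\dim Y_2$. Since $\pi$ is onto,
\[ \dim(\lo S/S)=\dim Y_2,\qquad \dim(S/\ker\pi)=d(\Pi)-\dim Y_1-\dim Y_2.\]
Exchanging the players gives $\dim(\up S/S)=\dim Y_1$. The gap is positive
semidefinite on $S$, so by \eqref{null} its rank is $\dim(S/\ker\pi)$. Adding the
three numbers proves \eqref{count}.

Condition (a) says that all three terms on the left side of \eqref{count} vanish,
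so it is equivalent to (d). Restricting the state to the reachable subspace
changes neither $\Pi$ nor the values at reachable states, so (b) is equivalent to
(d) as well. The equivalence of (c) and (d) is Lemma~\ref{lem:pair}(c).

\subsubsection{Proof of Theorem~\ref{thm:main}}

By \eqref{reg}, $F$ and $G$ are invertible over $\cK$, so $E_1=\{0\}$ and
$E_2=\{0\}$. By Lemmas \ref{lem:ker} and \ref{lem:fred}, every $b_a$ has exactly one
upper and exactly one lower solution. Hence $\up S$ and $\lo S$ are the whole state
space, and all claims follow from Theorem~\ref{thm:gen}.

\subsubsection{Proof of Theorem~\ref{thm:part}}

Here we return to real signals. For $y\in\ell^2_q$ let
\[ \|y\|_*=\sup\{\ip wy:\ w\in\ell^2_q,\ \|Gw\|\le1\}\in[0,\infty].\]
This function satisfies the triangle inequality. With $b_a=(f,h)$,
\[ \sup_wg(a,v,w)=g(a,v,0)+\|\cP\Pi_{21}v+h\|_*^2.\]
The inequality in (a) implies $\|\cP\Pi_{21}v\|_*\le\sqrt c\,\|v\|$. Since
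$\up g(a)$ is finite, the supremum is finite for some $v$. It is therefore finite
for all $v$, and continuous.

Conversely, if the supremum is finite for all $v$, then so is
$\|\cP\Pi_{21}v\|_*$. The set $\{\cP\Pi_{12}w:\ \|Gw\|\le1\}$ is then weakly bounded,
and hence bounded. Thus $\|\cP\Pi_{12}w\|^2\le c\|Gw\|^2$ for some $c>0$ and all real
$w\in\ell^2_q$. Both sides are forms with real coefficients, so the bound holds for
complex $w$ too. Replacing $w$ by $z^{-t}w$ and letting $t\to\infty$ gives
$\|\Pi_{12}w\|^2\le c\|Gw\|^2$. This inequality is shift invariant, so it extends to
all $w\in L^2(\TT;\CC^q)$, which yields the pointwise inequality in (a). Part (b)
is symmetric.

Condition \eqref{old} implies \eqref{new}. It also gives
$\e|v'\Pi_{12}w|\le|Fv|\,|Gw|$ on $\TT$, and hence the inequalities in (a) and (b),
because $F$ and $G$ are bounded. Conversely, those two inequalities give
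$\Theta_1\le(1+c)\Pi_{11}$ and $\Theta_2\le-(1+c)\Pi_{22}$. Then \eqref{new} implies
\eqref{old}, with $\e/(1+c)$ in place of $\e$. The last claim now follows from
Theorem~\ref{thm:main}.

\subsection{KYP Lemma and IQC Proofs}

\subsubsection{Proof of Theorem~\ref{thm:kyp} in Discrete Time}

We treat $\up P$; for $\lo P$, use lower solutions instead. For $a\in\CC^n$, let $u$
be the unique upper solution for $b_a$, and let $x$ be the corresponding state.
Both grow at most polynomially. Define
\[ y(t)=\AR{c}{y_1(t)\\ y_2(t)}=Q\AR{c}{x(t)\\ u(t)},\qquad
\psi(t)=\sum_{i\ge0}(A')^iy_1(t+i).\]
The function $\Lambda^\sim y=\Pi u+\Lambda^\sim Q\xi_a$ has no poles on $\TT$, so its
coefficients can be computed in a thin annulus $1<|z|<1+\eta$. This shows that
\eqref{stat} is equivalent to the second of the equations
\begin{equation}\label{adj}
y_1(t)+A'\psi(t+1)=\psi(t),\qquad y_2(t)+B'\psi(t+1)=0\qquad(t\ge0),
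\end{equation}
while the first holds by the definition of $\psi$.

By uniqueness, $u(0)=Ka$ and $\psi(0)=Pa$ for some fixed matrices $K$ and $P$.
Since
\[ a'\psi(0)=\ip{\xi_a}y=\ip{b_a}u+\ip{\xi_a}{Q\xi_a}=\up g(a)\]
for all complex $a$, we have $P=\up P$.

The shifted sequence $u(\cdot+1)=z(u-u(0))$ belongs to $\up L\cap\cK_+^m$. By
\eqref{adj}, it is the upper solution for the initial state $x(1)$. By induction,
$u(t)=Kx(t)$ and $\psi(t)=Px(t)$ for all $t$. In particular, $(A+BK)^ta$ grows at
most polynomially for every $a$, so $A+BK$ has no eigenvalues in $|z|>1$.

At $t=0$, equations \eqref{adj} now say that the matrix of the form on the left
side of \eqref{sq} annihilates all vectors $(a,Ka)$. Hence this form equals
$(u-Kx)'R(u-Kx)$, where $R=R'$ and $RK$ are real. Substituting
$x=(z_0I-A)^{-1}Bu$ gives
\[ \Pi(z_0)=V'RV,\qquad V=I-K(z_0I-A)^{-1}B.\]
By \eqref{reg}, $\Pi(z_0)$ has $k$ positive and $q$ negative eigenvalues, and so the
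same is true of $R$. Therefore $K$ is real, and $R=D'JD$ for a real invertible $D$.
With $C=-DK$ we obtain \eqref{sq}. The determinant in \eqref{outer} equals
$\det D\cdot\det(\lambda(A+BK)-I)$, which is non-zero for $|\lambda|<1$.

\subsubsection{Proof of Theorem~\ref{thm:iqc}}

We use the continuation argument of \cite{Meg} and \cite[Lemma 2]{Sei}. Fix
$u=(v,w)\in\Delta$, $x(0)\in X_0$ and $T\ge0$, and let $a=x(T+1)$. Continue $v$ after
time $T$ by an arbitrary $\tilde v\in\ell^2_k$. The stability assumption provides
square summable elements of $\Delta$ which agree with $u$ up to time $T$, and whose
tails $(\tilde v_i,\tilde w_i)$ satisfy $\tilde v_i\to\tilde v$. By \eqref{iqc},
\[ \sum_{t=0}^T\s(x(t),u(t))+\sup_{\tilde w}g(a,\tilde v_i,\tilde w)
\ge-\kappa(x(0),u(0)).\]
Here $\tilde v_i$ can be replaced by $\tilde v$. In the causally stable case they are
equal, and in the other case the supremum is continuous by
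Theorem~\ref{thm:part}(a). Taking the infimum over $\tilde v$ gives
\[ \sum_{t=0}^T\s(x(t),u(t))+x(T+1)'\up Px(T+1)\ge-\kappa(x(0),u(0)).\]
Summing \eqref{sq} over $t=0,\dots,T$ now proves (a), with $\kappa+x(0)'\up Px(0)$
in place of $\kappa$. In (b), Theorem~\ref{thm:main} gives $\up P=\lo P\le0$, so the
terminal term can be dropped.

\subsection{Proofs in Continuous Time}

We use the bilinear change of variables applied to the KYP Lemma in \cite{Meg},
and check that it preserves the functional $g$ itself. For vectors $x,u$ put
\[ \xi=\frac{x-Ax-Bu}{\sqrt2},\qquad \xi_+=\frac{x+Ax+Bu}{\sqrt2},\qquad
\tilde\s(\xi,u)=\s(x,u).\]
As $A$ is a Hurwitz matrix, $(x,u)\mapsto(\xi,u)$ is a real linear bijection. We
have $\xi_+=\tilde A\xi+\tilde Bu$, where $\tilde A=(I+A)(I-A)^{-1}$ is a Schur
matrix and $\tilde B=\sqrt2(I-A)^{-1}B$. With $z=(1+s)/(1-s)$,
\begin{equation}\label{cay}
\begin{gathered}
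z^{-1}\xi_+-\xi=\frac{\sqrt2}{1+s}(Ax+Bu-sx),\\
\xi_+'P\xi_+-\xi'P\xi=2\re\left(x'P(Ax+Bu)\right)\qquad(P=P').
\end{gathered}
\end{equation}
By the first identity, the Popov function of $(\tilde A,\tilde B,\tilde\s)$ satisfies
$\tilde\Pi(z)=\Pi(s)$. The map $s\mapsto z$ takes $j\RR\cup\{\infty\}$ onto $\TT$ and
preserves orders of zeros.

For $u\in L^2[0,\infty)$ with Laplace transform $\hat u$, let
$\tilde u(z)=(1+s)\hat u(s)/\sqrt2$. This is the expansion of $u$ in the Laguerre
basis, a unitary map of real $L^2[0,\infty)$ onto real $\ell^2$. It turns the state
equation in \eqref{gc} into
\[ A\tilde x+B\tilde u-s\tilde x=-(1+s)a/\sqrt2.\]
By \eqref{cay}, the sequences $\xi,\xi_+$ formed from $(\tilde x,\tilde u)$ satisfy
$\xi=a+z^{-1}\xi_+$. In other words, $\xi(0)=a$ and
$\xi(t+1)=\tilde A\xi(t)+\tilde B\tilde u(t)$. By unitarity,
\[ \int_0^\infty\s(x,u)\,dt=\sum_{t=0}^\infty\s(\tilde x(t),\tilde u(t))
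=\sum_{t=0}^\infty\tilde\s(\xi(t),\tilde u(t)).\]
Thus the two functionals coincide, for the same $a$, after a unitary change of each
player's variable. This proves Theorem~\ref{thm:ct}.

For the continuous time part of Theorem~\ref{thm:kyp}, take $\tilde C,\tilde D$ from
the discrete time part, and define $C,D$ by $Cx+Du=\tilde C\xi+\tilde Du$. The second
identity in \eqref{cay} gives the difference of squares. The first one, with
$\lambda=z^{-1}$, gives the determinant condition.

\begin{thebibliography}{99}

\bibitem{BS} A. B\"ottcher and B. Silbermann,
{\sl Analysis of Toeplitz Operators}, 2nd ed., Springer, 2006.

\bibitem{CS} J. Carrasco and P. Seiler,
Conditions for the equivalence between IQC and graph separation stability
results, arXiv:1704.04816.

\bibitem{HLS} B. Hu, M. J. Lacerda and P. Seiler,
Robustness analysis of uncertain discrete-time systems with dissipation
inequalities and integral quadratic constraints,
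{\sl Int. J. Robust Nonlinear Control} 27 (2017).

\bibitem{LR} P. Lancaster and L. Rodman,
{\sl Algebraic Riccati Equations}, Oxford University Press, 1995.

\bibitem{Lar} V. B. Larin,
Algorithm of $J$-factorization of rational matrices with zeros and poles on the
imaginary axis, {\sl Int. J. Math. Math. Sci.} 2003, no.~45, 2873--2885.

\bibitem{Meg} A. Megretski,
KYP Lemma for non-strict inequalities and the associated minimax theorem,
arXiv:1008.2552, 2010.

\bibitem{SV} C. W. Scherer and J. Veenman,
Stability analysis by dynamic dissipation inequalities: on merging
frequency-domain techniques with time-domain conditions, arXiv:1803.05804.

\bibitem{Sei} P. Seiler,
Stability analysis with dissipation inequalities and integral quadratic
constraints, {\sl IEEE Trans. Automat. Control} 60 (2015), 1704--1709.

\bibitem{Sun} J. Sun,
Two-person zero-sum stochastic linear-quadratic differential games,
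arXiv:2005.11701.

\bibitem{You} D. C. Youla,
On the factorization of rational matrices,
{\sl IRE Trans. Inform. Theory} 7 (1961), 172--189.

\bibitem{Zha} P. Zhang,
Some results on two-person zero-sum linear quadratic differential games,
{\sl SIAM J. Control Optim.} 43 (2005), 2157--2165.

\end{thebibliography}

\end{document}
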